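# THE LIMITS OF GRADIENT TRACKING UNDER A KNOWN NONLINEAR TRANSITION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brown showed that steepest descent can follow an optimum weight vector moving under a known transition function that does not stretch distances. This paper asks how much stretching any deterministic processor can tolerate. The processor has $p$ weights and measures one gradient per step. Disturbances are bounded, and the correlation matrix may change arbitrarily with eigenvalues in $[1,\kappa]$, $\kappa\ge2$.

Let $f_c$ be the supremum of the Lipschitz constants that can be tracked. It is shown that $\ln f_c$ has the order

$$\frac1\kappa+\frac1{\sqrt{p\kappa}}+\frac1{p^2},$$

up to absolute constants when $\kappa\le p$ or $\kappa\ge p^3$, and up to a further factor $\sqrt{\ln 2p}$ in between. For affine transition functions the order is $1/\kappa+1/p$. A completely known nonlinearity can therefore cost a factor of order $p$.

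The main construction is a time-invariant transition function on which every deterministic processor can be made to diverge exponentially, even with exact gradients and no disturbance. An appendix extends it to randomized processors, with logarithmic losses, when the correlation matrix may depend on the weight in use.

## I. INTRODUCTION

### A. PURPOSE

In Part II of the report of Frost and Brown [1], Brown considers an optimum weight vector that evolves under known, possibly nonlinear, functions $F_n$. He tracks it by

$$W_{n+1}=F_n(W_n-\mu Z_n), \tag{1.1}$$

where $Z_n$ is a measured gradient. His Theorem 4.1 bounds the steady-state error when the Lipschitz constants of the $F_n$ are asymptotically at most one.

The aim here is to find how far that hypothesis, and the speed of (1.1), can be improved by any use of the same measurements.

### B. THE PROBLEM

The mean-squared error of a linear processor is a quadratic function of its weight vector. Its curvature at time $n$ is given by the input correlation matrix $R_n$, and its minimum is at $W_n^*\in\mathbb R^p$. For $n=0,1,2,\dots$, the motion of the optimum and the measurement at the current weight $W_n$ are

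$$W^*_{n+1}=F_n(W_n^*)+U_n,\qquad Z_n=R_n(W_n-W_n^*)+N_n. \tag{1.2}$$

All norms are Euclidean. Three conditions are imposed.

**Condition (C1).** Each $R_n$ is symmetric with eigenvalues in $[1,\kappa]$, where $\kappa\ge2$.

**Condition (C2).** Each $F_n:\mathbb R^p\to\mathbb R^p$ has Lipschitz constant at most $f$.

**Condition (C3).** $\|W_0^*\|\le1$, $\|U_n\|\le\rho$, and $\|N_n\|\le\rho$.

The first two are Brown's conditions, with the lower eigenvalue bound scaled to one. His disturbances are random rather than bounded. The counterexamples below have $U_n=N_n=0$, which both models allow.

A *processor* knows $p,\kappa,f,\rho$ and all the $F_n$. It chooses $W_n$ as an arbitrary deterministic function of $Z_0,\dots,Z_{n-1}$, with no limit on memory or computation. It does not see $R_n$ or the raw data.

Call $f$ *trackable* if there is a finite $A=A(p,\kappa,f)$ with the following property. For every sequence $F_n$ satisfying (C2) and every $\rho\ge0$, some processor guarantees

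$$\limsup_{n\to\infty}\|W_n-W_n^*\|\le A\rho$$

whenever (C1) and (C3) hold. Let $f_c$ be the supremum of the trackable values. Let $f_a\ge f_c$ be the corresponding supremum when the $F_n$ must be affine.

### C. APPROACH

A function with Lipschitz constant $f$ can multiply the volume of the set of possible optima by $f^p$. A gradient rules out a half-space. Under affine motion the set stays convex, so a well-placed half-space removes a fixed fraction of it.

A nonlinear function can instead distribute the possible optima over the vertices of a simplex, where a half-space need remove only one vertex. The difficulty is to rebuild the simplex indefinitely while stretching no distance by much. Section IV does this with a very small simplex attached to a well-separated set of points. Section V gives processors that match the construction, apart from the logarithm in the middle range.

### D. CONTRIBUTIONS

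**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $p\ge1$ and $\kappa\ge2$,*

$$c\left(\frac1\kappa+\frac1{\sqrt{p\kappa\ln 2p}}+\frac1{p^2}\right)\le\ln f_c\le C\left(\frac1\kappa+\frac1{\sqrt{p\kappa}}+\frac1{p^2}\right), \tag{1.3}$$

*whereas*

$$c\left(\frac1\kappa+\frac1p\right)\le\ln f_a\le C\left(\frac1\kappa+\frac1p\right). \tag{1.4}$$

The new result is (1.3). The comparison (1.4) is an adaptation of classical cutting-plane arguments. Three consequences may be noted.

1) There are three ranges of eigenvalue spread, served by three different processors.

| Range | Order of $\ln f_c$ | Processor |
|---|---|---|
| $\kappa\le p$ | $1/\kappa$ | Brown's algorithm |
| $p\le\kappa\le p^3$ | $1/\sqrt{p\kappa}$, within $\sqrt{\ln 2p}$ | Steiner point |
| $\kappa\ge p^3$ | $1/p^2$ | Centerpoint |

2) For $\kappa\ge p^3$, the ratio $\ln f_a/\ln f_c$ has order $p$.

3) The loss also occurs under Brown's hypothesis $f\le1$. For $\kappa\ge p^3$ and $\rho=0$, a known nonexpansive motion can force order $p^2$ measurements per digit of accuracy. A stationary optimum requires only order $p$ (Corollary 6.1).

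## II. EARLIER METHODS FOR TRACKING A MOVING OPTIMUM

Two lines of work bear on this problem. One analyzes gradient recursions, and the other maintains the set of all optima compatible with the measurements.

The first goes back to the dynamic stochastic approximation of Dupač [2], on which Brown builds. Hall and Willett [3] studied an update of the form (1.1) in online learning, again with nonexpansive models. Madden, Becker and Dall'Anese [4] bounded the tracking error from above and below when the drift is unknown. Van Scoy and Bianchin [5] and Wu, Petersen and Shames [6] found limits on the rates of linear algorithms, for a fixed Hessian and a known linear model of the motion.

For a fixed optimum, Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [7] proved steepest descent exactly optimal under the two gradient inequalities that Brown also uses. Their bound requires fewer steps than dimensions, and they conjectured a rate $2^{-n/p}$ for longer runs.

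The second line includes the center-of-gravity method and the box-subdivision lower bound; see Nemirovski and Yudin [8]. These are adapted here to prove (1.4). Basu and Oertel [9] developed centerpoint cuts for general measures, and Theorem 5.1 applies that idea. Balancing volume growth against information received is the principle behind data-rate theorems, such as those of Liberzon and Mitra [10].

Bubeck, Klartag, Lee, Li and Sellke [11] bounded the movement of the Steiner point by the loss of mean width. Inequality (5.3) is a Gaussian form of their Lemma 3.2. Martínez-Rubio and Guzmán [12] use related selectors for static optimization. Kerger [13] proved a nearly quadratic lower bound in the dimension for static convex optimization from function values. The quadratic bound here holds although a full gradient is measured.

None of these works determines the cost of a known nonlinear motion in finite dimension, and I know of no earlier result that does.

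## III. PRELIMINARIES

### A. WHAT ONE GRADIENT REVEALS

Say that $Z$ is *consistent* with $x$ at the weight $W$ if $Z=R(W-x)$ for some $R$ satisfying (C1). Put

$$\gamma=\frac{2\sqrt\kappa}{\kappa+1},\qquad\text{so that}\qquad \frac1{\sqrt\kappa}\le\gamma\le\min\left(1,\frac2{\sqrt\kappa}\right).$$

The first lemma is the familiar sector condition.

**Lemma 3.1.** *There is an $R$ satisfying (C1) with $Z=RV$ if and only if*

$$(\kappa+1)\langle Z,V\rangle\ge\|Z\|^2+\kappa\|V\|^2. \tag{3.1}$$

**Proof of Lemma 3.1.** The admissible matrices are $\frac{\kappa+1}2I+\frac{\kappa-1}2Q$, with $Q$ symmetric and $\|Q\|\le1$. The vectors $QV$ fill the ball of radius $\|V\|$, as is seen by taking multiples of reflections and of the identity. Hence $R$ exists exactly when $\|Z-\frac{\kappa+1}2V\|\le\frac{\kappa-1}2\|V\|$. Squaring gives (3.1). ∎

**Lemma 3.2.** *Let $\kappa\ge36$. Given a weight $W$, a unit vector $u$, and a ball $B$ of radius $\varrho>0$, there is a single vector $Z(W,u,B)$ consistent with every $x\in B$ that satisfies*

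$$\langle u,W-x\rangle\ge6\varrho/\sqrt\kappa .$$

**Proof of Lemma 3.2.** Suppose $v$ is a unit vector, $\|V\|\le r$, and $\langle v,V\rangle\ge\gamma r$. Then $Z=\sqrt\kappa\,rv$ satisfies (3.1), because the left side is at least $2\kappa r^2$ and the right side is at most $2\kappa r^2$.

Let $o$ be the center of $B$. If $\|W-o\|\le2\varrho$, apply this observation with $v=u$ and $r=3\varrho$. Otherwise take $v=(W-o)/\|W-o\|$ and $r=\frac32\|W-o\|$. In that case every $x\in B$ has $\|W-x\|\le r$ and $\langle v,W-x\rangle\ge r/3\ge\gamma r$. ∎

### B. RESULTS QUOTED

**Kirszbraun [14].** A Lipschitz function from a subset of $\mathbb R^p$ to $\mathbb R^p$ extends to all of $\mathbb R^p$ with the same constant.

**Rado [15].** Every compactly supported probability measure on $\mathbb R^p$ has a *centerpoint*: a point such that each closed half-space containing it has measure at least $1/(p+1)$.

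**Grünbaum [16].** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

**Gaussian inequalities [17], [18].** Let $G$ be a standard Gaussian vector in $\mathbb R^p$. If $S$ is compact and $F$ is $f$-Lipschitz, the Sudakov–Fernique inequality gives

$$E\max_{x\in S}\langle G,F(x)\rangle\le f\,E\max_{x\in S}\langle G,x\rangle .$$

If $\psi$ is a real $\lambda$-Lipschitz function, the Poincaré inequality gives $\operatorname{Var}\psi(G)\le\lambda^2$.

## IV. A WORST-CASE ANALYSIS OF ALL PROCESSORS

Throughout this section $U_n=N_n=0$.

### A. AFFINE TRANSITION FUNCTIONS

**Theorem 4.1.** *Let $d=\max\{1,\min(p,\lfloor\kappa/144\rfloor)\}$, and let $F_n(W)=fW$ with $f>4^{1/d}$. For every processor there are $W_0^*$ and $R_n$ satisfying (C1) and (C3) for which the error diverges exponentially.*

**Proof of Theorem 4.1.** Begin with the box of possible optima $[0,d^{-1/2}]^d\times\{0\}$, which is dilated by $f$ at each step. Treat the first $d$ coordinates cyclically. The side treated at time $n$ is a longest one, with length

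$$l=f^n4^{-\lfloor n/d\rfloor}d^{-1/2}.$$

Retain the end quarter of that side farther from $W_n$. For a signed coordinate vector $u$, all retained points then satisfy $\langle u,W_n-x\rangle\ge l/4$.

The box lies in a ball of radius $l\sqrt d/2$. If $\kappa\ge144$, then $\kappa\ge144d$, and Lemma 3.2 supplies a measurement consistent with all retained points.

If $\kappa<144$, then $d=1$. On the retained interval the first coordinate of $W_n-x$ has constant sign, and its magnitude lies in $[\delta,2\delta]$ for some $\delta\ge l/4$. A matrix $\operatorname{diag}(r,1,\dots,1)$ with $r\in[1,2]$ brings this magnitude to $2\delta$. Again one measurement is consistent with all retained points.

Referred back to time zero, the boxes are nested and compact. Take $W_0^*$ in their intersection, and take the $R_n$ supplied by consistency. The error at time $n$ is at least $l/4\ge(f4^{-1/d})^n/(4\sqrt d)$. ∎

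### B. A TRANSITION FUNCTION THAT RELABELS ITS ORBITS

Fix positive integers $d,K,L,m$ with $d+K+1\le p$, and put $T=Lm$. Time is divided into *epochs*, each consisting of $L$ *phases* of $m$ steps. Write

$$n=jT+t,\qquad 0\le t<T,\qquad \ell=\lfloor t/m\rfloor ,$$

so that $j$ is the epoch and $\ell$ is the phase.

Let $\Omega$ be a set of points, called *words*, in the unit ball of $\mathbb R^d$, with mutual distances at least $1/2$. Any number of words up to $2^d$ is available, since the balls of radius $1/2$ about a maximal such set cover the unit ball. For each phase $\ell$, let $\phi_\ell$ assign to each word a *label*, which is a unit vector in $\mathbb R^K$ with nonnegative entries.

Define

$$g=15^{1/T},\qquad s=2^{1/T},\qquad \eta=(32L)^{-1/2},$$

$$a_t=g^t(1+1/L)^{-\ell/2},\qquad D=\frac{17(s+1)}{(s-1)(g-1)}.$$

For a sequence of words $\omega=(\omega_0,\omega_1,\dots)$, put

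$$y_j=\sum_{i\ge0}9^{-i}\omega_{j+i},\qquad x_n=\big(a_ty_j,\ \eta\phi_\ell(\omega_j)\big),\qquad X_n(\omega)=s^n(x_n,D). \tag{4.1}$$

Unused coordinates are zero. The coordinate $s^nD$ records the time.

**Lemma 4.2.** *Each $X_n(\omega)$ lies in the ball $B_n$ of radius $17s^n$ about $s^n(0,0,D)$. There is a function $F:\mathbb R^p\to\mathbb R^p$ with Lipschitz constant at most $30^{1/T}$ such that $F(X_n(\omega))=X_{n+1}(\omega)$ for all $n$ and $\omega$.*

**Proof of Lemma 4.2.** We have $a_t\le15$ and $a_t^2\ge(225/e)^{\ell/L}\ge1$. Since $\|y_j\|\le9/8$,

$$\|x_n\|^2\le(135/8)^2+1/32<17^2 .$$

This proves the first assertion.

Consider two sequences $\omega,\omega'$, and let $\delta_j=\|y_j-y_j'\|$. If $\omega_j=\omega_j'$, then $\delta_{j+1}=9\delta_j$. If not, then $\delta_j\ge\frac12-\frac28=\frac14$, while $\delta_{j+1}\le\frac94$. In both cases

$$\delta_{j+1}\le9\delta_j. \tag{4.2}$$

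Two labels have squared distance at most 2, and they can differ only when $\delta_j\ge1/4$. Their contribution to $\|x_n-x_n'\|^2$ is therefore at most $32\eta^2\delta_j^2=\delta_j^2/L$. As $a_t\ge1$,

$$a_t^2\delta_j^2\le\|x_n-x_n'\|^2\le(1+1/L)\,a_t^2\delta_j^2. \tag{4.3}$$

We claim that

$$\|x_{n+1}-x_{n+1}'\|\le g\,\|x_n-x_n'\|. \tag{4.4}$$

There are three kinds of step.

(i) Within a phase, the first block is multiplied by $g$ and the label is unchanged.

(ii) Between phases of one epoch, $(1+1/L)a_{t+1}^2=g^2a_t^2$, so (4.3) gives the claim.

(iii) Between epochs, (4.2) and (4.3) give $\|x_{n+1}-x'_{n+1}\|^2\le81(1+1/L)\delta_j^2$. The claim follows from the lower bound in (4.3), because

$$g^2a_{T-1}^2=225(1+1/L)^{1-L}\ge(225/e)(1+1/L)>81(1+1/L).$$

By (4.4), the assignment $X_n(\omega)\mapsto X_{n+1}(\omega)$ stretches distances by at most $sg$ between points of equal time.

For times $n\ne n'$, put $b=|s^n-s^{n'}|$. The two points are at least $Db$ apart. Since $s^n+s^{n'}\le b(s+1)/(s-1)$, their images are at most

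$$sb\left(D+17\,\frac{s+1}{s-1}\right)=sgDb$$

apart. The assignment is thus well defined and has Lipschitz constant at most $sg=30^{1/T}$. Kirszbraun's theorem extends it to $\mathbb R^p$. ∎

Dividing all lengths by $D+17$ places every $X_0(\omega)$ in the unit ball, as (C3) requires. It changes neither the Lipschitz constant nor the matrices $R_n$, so this change of units is left implicit.

### C. NONLINEAR TRANSITION FUNCTIONS

**Theorem 4.3.** *Let $1\le m\le L$ be integers with $p\ge6L$ and $\kappa\ge6\cdot10^6Lm^2$. There are a function $F$ with Lipschitz constant at most $30^{1/(Lm)}$ and a number $\varepsilon_0>0$ with the following property. If $F_n=F$ for all $n$, then for every processor there are $W_0^*$ and $R_n$ satisfying (C1) and (C3) such that*

$$\|W_n-W_n^*\|\ge\varepsilon_0\,2^{n/(Lm)}\qquad\text{for every } n.$$

**Remark.** The function $F$ is the same for all processors and is known to them in advance. No effort has been made to reduce the numerical constants.

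The proof needs a hitting set for combinatorial rectangles. Its existence follows from a standard probabilistic argument; see [19] for explicit constructions.

**Lemma 4.3.1.** *Let $1\le m\le L$, $k=2m$, and $|\Omega|=2^{3L}$. There are functions $h_0,\dots,h_{L-1}:\Omega\to\{1,\dots,k\}$ such that, for any sets $E_0,\dots,E_{L-1}\subset\{1,\dots,k\}$ of at most $m$ elements each, some word $z$ has $h_\ell(z)\notin E_\ell$ for all $\ell$.*

**Proof of Lemma 4.3.1.** Choose all values independently and uniformly. A given word avoids given sets with probability at least $2^{-L}$. There are at most $2^{kL}$ choices of the sets. The probability of failure is therefore at most

$$2^{kL}(1-2^{-L})^{2^{3L}}\le2^{2L^2}e^{-4^L}<1 .\qquad ∎$$

**Proof of Theorem 4.3.** Apply Lemma 4.2 with $d=3L$, $K=k=2m$, and $\phi_\ell(z)=e_{h_\ell(z)}$, where $e_1,\dots,e_k$ are the coordinate vectors of $\mathbb R^k$. This uses at most $6L$ coordinates.

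For $v\in\mathbb R^k$, let $i(v)$ be the first index of a largest coordinate, and put

$$u(v)=\begin{cases}e_{i(v)},& v_{i(v)}\ge\eta/(2k),\\ -k^{-1/2}(1,\dots,1),&\text{otherwise.}\end{cases}$$

Then

$$\langle u(v),\,v-\eta e_h\rangle\ge\frac{\eta}{2k}\qquad\text{for every } h\ne i(v). \tag{4.5}$$

In the first case the left side is $v_{i(v)}$. In the second it is $k^{-1/2}(\eta-\sum_iv_i)\ge\eta/(2\sqrt k)$.

Run the processor on the following measurements. At time $n$, let $v_n$ be the label block of $s^{-n}W_n$. Regard $u(v_n)$ as a unit vector of $\mathbb R^p$ supported on that block, and return

$$Z_n=Z(W_n,u(v_n),B_n).$$

This defines the whole run without reference to any optimum.

The hypothesis on $\kappa$ gives $\kappa\ge408^2\cdot32Lm^2$, which is the inequality $\eta/(2k)\ge6\cdot17/\sqrt\kappa$. By (4.5) and Lemma 3.2, $Z_n$ is consistent with $X_n(\omega)$ whenever

$$h_\ell(\omega_j)\ne i(v_n). \tag{4.6}$$

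In each phase of epoch $j$, at most $m$ indices $i(v_n)$ occur. Lemma 4.3.1 supplies a word $\omega_j$ satisfying (4.6) throughout that epoch. Choose such a word for every $j$.

Set $W_n^*=X_n(\omega)$, and take the matrices $R_n$ supplied by consistency. In this environment the processor reproduces the run just constructed. By (4.5), its error at time $n$ is at least $s^n\eta/(2k)$. ∎

## V. CONVERGENCE PROPERTIES OF THREE PROCESSORS

Each processor below needs $F_n$ only after the measurement at time $n$.

### A. STEEPEST DESCENT

For $\mu=2/(\kappa+1)$ one has $\|I-\mu R_n\|\le(\kappa-1)/(\kappa+1)$. Algorithm (1.1) therefore obeys the standard estimate

$$\|W_{n+1}-W_{n+1}^*\|\le f\,\frac{\kappa-1}{\kappa+1}\,\|W_n-W_n^*\|+(f\mu+1)\rho .$$

Every $f<(\kappa+1)/(\kappa-1)$ is thus trackable, and

$$\ln f_c\ge2/\kappa. \tag{5.1}$$

### B. THE CENTERPOINT PROCESSOR

**Theorem 5.1.** *For every $\kappa\ge2$, the value $f$ is trackable if $f^p<1+1/p$. For affine transition functions it is trackable if $f^p<e/(e-1)$.*

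**Proof of Theorem 5.1.** We may assume $f>1$. Put $\beta=p/(p+1)$ in the general case and $\beta=1-1/e$ in the affine case. Then

$$\alpha=\frac{p\ln f}{\ln(1/\beta)}<1.$$

For $0<\varepsilon<1$, let $T$ be the least integer with $\beta^T<(\varepsilon/2)^p$. Since $f^T\le f(2/\varepsilon)^\alpha$, we can fix $\varepsilon$ so small that $\kappa f^{T+1}\varepsilon\le1/2$.

The processor works in stages. Restart the time index at the beginning of a stage, when $W_0^*$ is known to lie in a ball of radius $r>0$. Let $Q_0$ be the concentric ball of radius $2r$, and put

$$\Phi_t=F_{t-1}\circ\dots\circ F_0,\qquad\delta=f^T(\varepsilon r+T\rho).$$

The ball $Q^*$ of radius $\varepsilon r$ about $W_0^*$ lies in $Q_0$. Every $x\in Q^*$ satisfies $\|\Phi_t(x)-W_t^*\|\le\delta$ for $t\le T$.

At step $t$, let $W_t$ be a centerpoint of the image under $\Phi_t$ of the uniform measure on $Q_t$. In the affine case use instead the image of the centroid of $Q_t$. If $\|Z_t\|\le\kappa(\delta+\rho)$, end the stage. Otherwise make the cut

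$$Q_{t+1}=\{x\in Q_t:\ \langle Z_t,W_t-\Phi_t(x)\rangle>0\}.$$

For $t\le T$, the cut removes no point of $Q^*$. Indeed, $W_t-W_t^*=R_t^{-1}(Z_t-N_t)$, so for $x\in Q^*$,

$$\langle Z_t,W_t-\Phi_t(x)\rangle\ge\|Z_t\|\big(\|Z_t\|/\kappa-\rho-\delta\big)>0 .$$

On the other hand, each cut multiplies the volume by at most $\beta$. This follows from the centerpoint property, or from Grünbaum's theorem in the affine case, where $Q_t$ stays convex. After $T$ cuts the volume would be less than that of $Q^*$. The stage therefore ends at some $t<T$.

At that step $\|W_t-W_t^*\|\le\kappa(\delta+\rho)+\rho$. The next stage can start from the ball about $F_t(W_t)$ of radius

$$f\big(\kappa(\delta+\rho)+\rho\big)+\rho\le r/2+A_1\rho ,$$

where $A_1$ depends only on $p,\kappa,f$. The radii thus have limit superior at most $2A_1\rho$.

Within a stage, $W_t$ lies in the convex hull of $\Phi_t(Q_0)$, so its error is at most $f^T(3r+T\rho)$. Hence $f$ is trackable. ∎

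### C. THE STEINER-POINT PROCESSOR

In the middle range, progress is measured by Gaussian mean width. Unlike the volume of the convex hull, this quantity is controlled under nonlinear Lipschitz functions.

**Theorem 5.2.** *The value $f$ is trackable if*

$$f\le1+\frac1{5\sqrt{p\kappa\ln(36p\kappa)}} .$$

**Proof of Theorem 5.2.** For a nonempty compact set $S$, define

$$H_S(G)=\max_{x\in S}\langle G,x\rangle,\qquad w(S)=E\,H_S(G),\qquad \operatorname{st}(S)=E[G\,H_S(G)].$$

The maximizer $x_S(G)$ is almost surely unique and equals $\nabla H_S(G)$. Gaussian integration by parts gives $\operatorname{st}(S)=E\,x_S(G)$, so this *Steiner point* lies in the convex hull of $S$. Considering two-point subsets gives $\operatorname{diam}S\le\sqrt{2\pi}\,w(S)$.

Let $S_0$ be the unit ball, and use the weight $W_n=\operatorname{st}(S_n)$. Let $S_n'$ consist of the $x\in S_n$ for which $Z_n=R(W_n-x)+N$ with some admissible $R$ and $N$. Let $S_{n+1}$ be the closed $\rho$-neighborhood of $F_n(S_n')$. These sets are compact, and $W_n^*\in S_n'\subset S_n$. The error is therefore at most $\sqrt{2\pi}\,w(S_n)$.

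Drop the index $n$, and write $w=w(S)$, $w'=w(S')$, $\theta=(p\kappa)^{-1/2}$.

*Step 1: the measurement moves the Steiner point.* We show that

$$\|\operatorname{st}(S)-\operatorname{st}(S')\|\ge\theta w'-2\rho. \tag{5.2}$$

Put $x=x_{S'}(G)$ and $Y=(\|W-x\|-\rho)_+$. By the Cauchy–Schwarz and Minkowski inequalities,

$$w'=E\langle G,x-W\rangle\le\sqrt p\,\big(\sqrt{EY^2}+\rho\big).$$

Since $x\in S'$, we have $Z=RV$ for an admissible $R$ and some $V$ within $\rho$ of $W-x$. If $Z=0$, then $Y=0$ and (5.2) is immediate.

Otherwise put $u=Z/\|Z\|$ and $a=\|Z\|/\sqrt\kappa$. Inequality (3.1) reads $\langle u,V\rangle\ge\frac\gamma2(a+\|V\|^2/a)$. Hence

$$\langle u,W-x\rangle\ge\frac\gamma2\left(a+\frac{Y^2}a\right)-\rho .$$

Take expectations and use $a+EY^2/a\ge2\sqrt{EY^2}$. This gives

$$\langle u,W-\operatorname{st}(S')\rangle\ge\gamma\sqrt{EY^2}-\rho\ge\frac{\gamma w'}{\sqrt p}-2\rho ,$$

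which implies (5.2).

*Step 2: moving the Steiner point costs width.* Let $\Delta=H_S-H_{S'}\ge0$, so that $E\Delta=w-w'$. For any $x_0\in S'$ we have $\Delta\le H_S(G)-\langle G,x_0\rangle$. The right side has mean $w$ and Lipschitz constant at most $\sqrt{2\pi}\,w$. The Poincaré inequality gives $E\Delta^2\le(1+2\pi)w^2\le9w^2$.

For a unit vector $v$ and $\tau>0$, the Gaussian density gives $E(\langle v,G\rangle-\tau)_+^2\le e^{-\tau^2/2}$. Consequently

$$\langle v,\operatorname{st}(S)-\operatorname{st}(S')\rangle=E[\langle v,G\rangle\Delta]\le\tau(w-w')+3we^{-\tau^2/4}. \tag{5.3}$$

Choose $\tau=2\sqrt{\ln(6/\theta)}$, which makes the last term $\theta w/2$. Combining (5.2) and (5.3),

$$(\tau+\theta)\,w'\le(\tau+\theta/2)\,w+2\rho .$$

*Step 3: the transition.* By the Sudakov–Fernique inequality, $w(S_{n+1})\le f\,w(S_n')+\rho\sqrt p$. Since $\tau\ge2$,

$$w(S_{n+1})\le f\,\frac{\tau+\theta/2}{\tau+\theta}\,w(S_n)+(f+\sqrt p)\rho .$$

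The coefficient of $w(S_n)$ is below one when $f<1+\theta/(2\tau+\theta)$. The hypothesis ensures this, because $2\tau+\theta\le3\tau<5\sqrt{\ln(36p\kappa)}$. ∎

## VI. THE BOUNDS COMBINED

**Proof of Theorem 1.1.** Theorem 4.1 gives the upper bound in (1.4). The lower bound follows from (5.1) and the affine case of Theorem 5.1.

For the upper bound in (1.3), put $K_0=6\cdot10^6$. If $p<6$ or $\kappa<K_0p$, then $1/p\le5/p^2+K_0/\kappa$, and it suffices to use $f_c\le f_a$ and (1.4). Otherwise apply Theorem 4.3 with

$$L=\lfloor p/6\rfloor,\qquad m=\min\left\{L,\ \big\lfloor\sqrt{\kappa/(K_0L)}\big\rfloor\right\}.$$

It gives $\ln f_c\le(\ln30)/(Lm)$, and $Lm$ is at least an absolute constant times $\min(p^2,\sqrt{p\kappa})$.

For the lower bound in (1.3), the first term comes from (5.1) and the third from Theorem 5.1. If $\kappa\le p^3$, then $\ln(36p\kappa)\le6\ln2p$, and Theorem 5.2 gives the second term. If $\kappa>p^3$, the second term is at most twice the third. ∎

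The same bounds govern the speed of adaptation under Brown's hypothesis $f\le1$.

**Corollary 6.1.** *Let $\rho=0$, and let $\Lambda_-$ and $\Lambda_+$ be the left and right sides of (1.3).*

*(i) For every known sequence of nonexpansive $F_n$, some processor guarantees $e^{n\Lambda_-/2}\|W_n-W_n^*\|\to0$.*

*(ii) There is a known sequence of nonexpansive $F_n$ such that every processor has $e^{2n\Lambda_+}\|W_n-W_n^*\|\to\infty$ for some admissible $W_0^*$ and $R_n$.*

*For a stationary optimum, both statements hold with the two sides of (1.4) in place of $\Lambda_-$ and $\Lambda_+$.*

**Proof of Corollary 6.1.** Multiply $W_n$, $W_n^*$ and $Z_n$ by $f^n$. This leaves $R_n$ unchanged and replaces $F_n(W)$ by $f^{n+1}F_n(f^{-n}W)$. It is a one-to-one correspondence between nonexpansive problems and $f$-Lipschitz problems.

For (i), take the trackable value $f=e^{\Lambda_-/2}$. For (ii), take $f=e^{2\Lambda_+}$ and transform back the divergent example used in the proof of Theorem 1.1. A stationary optimum corresponds to $F_n(W)=fW$, to which the affine bounds and Theorem 4.1 apply. ∎

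## VII. CONCLUSION

### A. SUMMARY OF RESULTS

Among deterministic processors that measure one gradient per step, Brown's algorithm tolerates the largest possible stretching rate $\ln f$, up to a constant factor, when $\kappa\le p$. For larger eigenvalue spreads it can be improved, but the rate cannot exceed the order $1/\sqrt{p\kappa}+1/p^2$. This limit is attained up to a constant for $\kappa\ge p^3$, and within a further factor $\sqrt{\ln2p}$ for $p<\kappa<p^3$.

### B. RECOMMENDATIONS FOR FURTHER WORK

i) The correct logarithmic factor for $p<\kappa<p^3$ is not determined here.

ii) The centerpoint and Steiner-point processors are not claimed to be computationally efficient. It would be useful to know what an efficient processor can achieve.

iii) The lower bounds use correlation matrices that may change at every step. Slowly changing matrices, or access to the raw data, may permit better tracking.

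iv) The Appendix treats randomized processors when $R_n$ may depend on $W_n$. The case of a randomized processor facing matrices fixed in advance remains open.

## APPENDIX

### RANDOMIZED PROCESSORS

Brown's convergence proofs use the gradient $J_n$ only through the inequalities

$$\|J_n(W)\|\le\kappa\|W-W_n^*\|,\qquad\langle J_n(W),W-W_n^*\rangle\ge\|W-W_n^*\|^2 .$$

These also hold for every field $J_n(W)=R_n(W)(W-W_n^*)$ in which each $R_n(W)$ satisfies (C1). Such fields need not be gradients. This appendix allows them, with $Z_n=J_n(W_n)$ and no disturbance.

**Theorem A.1.** *There is an absolute constant $C_0$ with the following property. If $p\ge C_0$ and $\kappa\ge C_0p$, there are a time-invariant $f$-Lipschitz transition function with*

$$\ln f\le C_0\left(\sqrt{\frac{\ln p}{p\kappa}}+\frac{\ln^2p}{p^2}\right)$$

*and a distribution of initial optima and fields of the above form, such that every randomized processor has $E\|W_n-W_n^*\|^2\to\infty$.*

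**Remark.** The proof uses the device of reporting the first wrong symbol of a guessed string, familiar in oracle lower bounds [20].

**Proof of Theorem A.1.** Put

$$b=\lceil\log_22p\rceil,\qquad L=\left\lfloor\frac p{3b^2}\right\rfloor,\qquad k=8\left\lfloor10^{-4}\min\left(\frac pb,\sqrt{\frac{\kappa b}p}\right)\right\rfloor .$$

For $C_0$ large, $L\ge1$ and $k\ge32$. Apply Lemma 4.2 with $d=Lb^2$, $K=bk$ and $m=bk/8$. Then $d+K+1\le p$. Also, $T=Lm$ is at least a constant times $\min(p^2/b^2,\sqrt{p\kappa/b})$, which gives the stated Lipschitz constant.

Since $k^{bL}\le2^d$, the words can be indexed by all lists of $L$ strings from $\{1,\dots,k\}^b$. If the $\ell$th string of a word is $(h_1,\dots,h_b)$, give the word the label $b^{-1/2}(e_{h_1},\dots,e_{h_b})$ in phase $\ell$. Draw the $\omega_j$ independently and uniformly, and set $W_n^*=X_n(\omega)$. The strings of different phases are then independent and uniform.

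To define $J_n(W)$, apply the rule preceding (4.5) to each of the $b$ label blocks of $s^{-n}W$, with $\eta/\sqrt b$ in place of $\eta$. This gives indices $i_1,\dots,i_b$ and unit vectors $u_1,\dots,u_b$.

- If $r$ is the first position with $i_r\ne h_r$, set $J_n(W)=Z(W,u_r,B_n)$.
- If there is no such position, call $W$ a *hit* and set $J_n(W)=W-W_n^*$.

The choice of $k$ gives $\kappa\ge204^2\cdot32Lbk^2$, that is, $\eta/(2k\sqrt b)\ge102/\sqrt\kappa$. By Lemma 3.2 the field has the required form.

Fix the processor's random seed and the strings of all earlier phases, and suppose no hit has occurred. The measurements so far reveal nothing about the current string. We count the strings that lead to a hit in the current phase.

For such a string, let $\tau_r$ be the first step of the phase at which $i_1,\dots,i_r$ are all correct. The nondecreasing list $\tau_1,\dots,\tau_b$ determines the string, as is seen by replaying the phase. At a step $t<\tau_b$, let $r$ be the number of entries of the list that are at most $t$. If $r>0$, the weight used at step $\tau_r$ displays $h_1,\dots,h_r$. The first wrong position at step $t$ is at most $r+1$, so it is determined, and with it the measurement and the next weight. Finally, the weight at step $\tau_b$ displays the whole string.

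The conditional probability of a hit in the phase is therefore at most

$$\binom{m+b-1}{b}k^{-b}\le\left(\frac e8+\frac ek\right)^b\le2^{-b}\le\frac1{2L}.$$

Thus no hit occurs through epoch $j$ with probability at least $2^{-j-1}$. On that event, (4.5) shows that the squared error throughout epoch $j$ is at least $4^j\eta^2/(4k^2b)$. The mean-square error is at least a positive constant times $2^j$, and it diverges. ∎
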